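# Near-optimal catalytic shadow tomography of gapped ground states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground states are expensive to prepare, so one would like to read many of their properties and keep every copy. When copies are scarce and precision is high, keeping them is known to cost no extra Hamiltonian evolution, up to logarithmic factors. Here we determine the cost when there are enough copies for a destructive measurement to need no evolution at all. Consider $M$ bounded observables, a small error $\varepsilon$, and a black-box $n$-qubit Hamiltonian with a unique ground state and gap $\Delta$. Put $D_*=\min\{M,n/\varepsilon^2,2^n\}$. We show that the optimal worst-case evolution time, summed over the copies, is $\sqrt{D_*}/(\Delta\varepsilon)$, up to factors poly-logarithmic in $M$, $1/\varepsilon$ and the inverse return error $1/\delta$. This holds for any number of copies between $\mathrm{polylog}(M/\delta)/\varepsilon^2$ and roughly $D_*/(\delta\varepsilon^2)$. The evolution parallelizes fully until the elapsed time reaches $1/\Delta$. The lower bound follows from an inequality that separates consumed copies from borrowed ones. The upper bound uses shadow tomography to choose, in superposition, which few observables to read, and then erases that choice. We count only Hamiltonian time, and the protocol need not be gate-efficient.

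## I. Introduction

Most ways of measuring a ground state use it up. Evolution under its Hamiltonian offers an alternative. If the ground state is unique and the gap is $\Delta$, one expectation value can be read to error $\varepsilon$ from a single copy in time $\widetilde O(1/(\Delta\varepsilon))$, leaving the copy intact [2,3]. Such a readout is called *catalytic*.

Wada and Yoshioka [1] extended catalytic readout to $M$ observables and $P$ copies evolved in parallel. Up to logarithms, including one in the dimension $d$, their worst-case elapsed time is $\Delta^{-1}(1+\sqrt M/(P\varepsilon))$. They proved that even destructive protocols do no better when $P\lesssim\sqrt M/\varepsilon$, $\varepsilon\lesssim M^{-1/2}$ and $M\le d$. They then asked for the full trade-off, both with and without return of the copies.

Their lower bound vanishes at $P\approx\varepsilon^{-2}$. Any bound that ignores the return requirement must vanish soon afterwards, because $O(\varepsilon^{-2}\log^2M)$ copies suffice for destructive shadow tomography [4–6]. Two questions arise beyond this point. Does keeping the copies cost anything? If so, must the cost grow polynomially with $M$?

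We answer the first question with a new inequality. Suppose a protocol receives $P$ copies, consumes $k$ of them, and returns the others with infidelity $\delta$. For explicit families of ground states with $D$ unknown expectation values, estimation to error $\varepsilon$ requires

$$
\underbrace{\sqrt{kD}}_{\text{consumed copies}}
+\underbrace{\sqrt{P\delta}}_{\text{damage}}
+\underbrace{\Delta T_{\rm sum}}_{\text{dynamics}}
\;\gtrsim\;\frac{\sqrt D}{\varepsilon},
\tag{1}
$$

where $T_{\rm sum}$ is the evolution time summed over the registers. Copies that are returned exactly contribute nothing, however many there are. Catalytic return can therefore require arbitrarily long evolution where a destructive protocol needs none.

We answer the second question with a protocol that matches Eq. (1). Given $\mathrm{polylog}(M/\delta)/\varepsilon^2$ copies, it estimates any $M$ bounded observables on $n$ qubits in summed time $\widetilde O(\sqrt n/(\Delta\varepsilon^2))$ and returns all the copies. The dependence on $M$ is only poly-logarithmic. For the $q$-body reduced density matrix (RDM) of $n$ fermionic modes at half filling, with $q$ fixed, this replaces the scaling $n^q/\varepsilon$ of Ref. [1] by $\sqrt n/\varepsilon^2$.

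## II. Main results

### A. Setup: borrowed and consumed copies

We use the $P$-parallel access model of Ref. [1], specified in Methods. A black-box Hamiltonian $H$ has a unique ground state $|\psi\rangle$ and gap at least $\Delta$. A protocol receives $|\psi\rangle^{\otimes P}$ and can evolve the $P$ registers forward or backward, with control. Operations that do not depend on $H$ are free. The elapsed time $T$ counts simultaneous evolutions once. The summed time $T_{\rm sum}\le PT$ counts each of them.

The targets are $\mu_j=\langle\psi|O_j|\psi\rangle$ for known Hermitian $O_1,\dots,O_M$ with $\|O_j\|\le1$ and $M\ge2$.

A protocol *consumes $k$ copies with return error $\delta$* if the final state $\rho$ of $P-k$ designated registers satisfies

$$\langle\psi|^{\otimes(P-k)}\rho\,|\psi\rangle^{\otimes(P-k)}\ge1-\delta .$$

A *catalytic $(\varepsilon,\delta)$-protocol* has $k=0$ and return error $\delta$, and outputs $\widehat\mu$ with $\|\widehat\mu-\mu\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

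In our results, $\widetilde O$ and $\widetilde\Theta$ hide factors poly-logarithmic in $M$, $1/\varepsilon$ and $1/\delta$. They hide no further dependence on the dimension.

### B. Return inequality

The hard states depend holomorphically on $D$ complex parameters $\theta_j=x_j+iy_j$, which range over the box $\Omega=\{|x_j|,|y_j|\le R\}$.

**Definition.** Let $u_\theta$ be a vector whose entries are polynomials in $\theta$ and which is nonzero on $\Omega$. Put

$$|\psi_\theta\rangle=\frac{u_\theta}{\|u_\theta\|},\qquad
\Pi_\theta=|\psi_\theta\rangle\langle\psi_\theta|,\qquad
|v_j\rangle=\frac{(1-\Pi_\theta)\,\partial u_\theta/\partial\theta_j}{\|u_\theta\|}.$$

These states, with observables $O_1,\dots,O_D$, form a *$(D,R,\kappa)$-family* if two conditions hold throughout $\Omega$:

1. The Gram matrix of $v_1,\dots,v_D$ is at most the identity.
2. $\partial\mu_j/\partial x_j\ge\kappa$ for every $j$.

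**Theorem 1 (Return inequality).** *Take a $(D,R,\kappa)$-family with $\kappa R\ge20\varepsilon$, and let $H_\theta=\Delta(1-\Pi_\theta)$. Suppose that, for every $\theta\in\Omega$, a protocol consumes $k$ of its $P$ copies with return error $\delta\le1/6$ and satisfies*

$$\frac1D\sum_{j=1}^D\Pr\big[|\widehat\mu_j-\mu_j|\le\varepsilon\big]\ge\frac23 .$$

*Then*

$$\sqrt{kD}+\sqrt{P\delta}+\Delta T_{\rm sum}\ \ge\ \frac{\kappa\sqrt D}{16\,\varepsilon}.\tag{2}$$

For $k=P$ and $\delta=0$, Eq. (2) has the form of the static–dynamic inequality of Ref. [1]. In general, it replaces the number of supplied copies by the number consumed.

### C. Catalytic shadow tomography

The cost of our protocol depends on how many essentially different values the vector $\mu$ can take. Define

$$P_0=\left\lceil C\,\varepsilon^{-2}\log^3M\,\log(M/\delta)\right\rceil,$$

where $C$ is a sufficiently large universal constant.

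**Theorem 2 (Catalytic shadow tomography).** *Let $\varepsilon,\delta\in(0,1/2)$ and $K\ge1$. Suppose we know a set $\mathcal C\subset\mathbb R^M$ of at most $e^K$ vectors, one of which is within $\varepsilon/4$ of $\mu$ in maximum norm.*

*(a) For $P>P_0$ there is a catalytic $(\varepsilon,\delta)$-protocol with*

$$T_{\rm sum}=\widetilde O\!\left(\frac{\sqrt K}{\Delta\varepsilon}\right),\qquad
T=\widetilde O\!\left[\frac1\Delta\left(1+\frac{\sqrt K}{(P-P_0)\varepsilon}\right)\right].\tag{3}$$

*(b) If a fraction $\beta\in(0,1)$ of the estimates is allowed to be inaccurate, any $P\ge1$ suffices. Equation (3) then holds with $K$ replaced by $K/\beta$ and $P_0$ by zero.*

### D. Fundamental cost of catalytic return

#### 1. Multi-observable estimation

**Theorem 3 (Catalytic trade-off).** *There is a universal $c>0$ for which the following holds. Let $\varepsilon\le1/80$, $0<\delta\le1/6$ and*

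$$D_*=\min\{M,\ n/\varepsilon^2,\ 2^n\},\qquad
2P_0\le P\le\frac{c\,D_*}{\delta\,\varepsilon^2\log(1/\varepsilon)} .$$

*In the worst case over sets of $M$ observables and $n$-qubit Hamiltonians with a unique ground state and gap $\Delta$, the least summed time of a catalytic $(\varepsilon,\delta)$-protocol is*

$$T_{\rm sum}=\widetilde\Theta\!\left(\frac{\sqrt{D_*}}{\Delta\varepsilon}\right).$$

*If also $P\le\sqrt{D_*}/\varepsilon$, the least elapsed time is*

$$T=\widetilde\Theta\!\left(\frac{\sqrt{D_*}}{P\Delta\varepsilon}\right).$$

*The lower bounds do not need $P\ge2P_0$, and they persist if up to $c/\varepsilon^2$ copies are consumed. The whole statement holds without $P\ge2P_0$ if $D_*=M$, or if a fixed fraction $0<\beta\le1/10$ of the estimates may be inaccurate.*

For $P\ge2P_0$, a destructive protocol achieves $T=0$ [5,6]. The entire cost in that range is therefore the price of returning the copies. When $D_*=M$, the theorem shows that the $\sqrt M/\varepsilon$ scaling of Ref. [1] stays optimal for catalytic readout far into the copy-rich regime.

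#### 2. Arbitrary observable sets

We also obtain bounds for each individual set of observables. Suppose they act on an $n$-qubit subsystem of a possibly larger system. Their fat-shattering dimension $\mathrm{fat}(\gamma)$ is the largest size of a set $S\subseteq[M]$ with the following property. There are numbers $z_j$ such that, for every $b\in\{\pm1\}^S$, some density matrix $\rho_b$ of the subsystem satisfies $b_j(\operatorname{tr}\rho_bO_j-z_j)\ge\gamma$ for all $j\in S$.

**Corollary 4.** *Let $\varepsilon\le1/80$ and $0<\delta\le1/6$. For every observable set and every $P>P_0$, there is a catalytic $(\varepsilon,\delta)$-protocol with*

$$\Delta T_{\rm sum}=\widetilde O\big(\sqrt{1+\mathrm{fat}(\varepsilon/16)}\,/\varepsilon\big),$$

*whatever the size of the surrounding system. Conversely, put $D=\mathrm{fat}(80\varepsilon)$. If $P\delta\le D$ and the system has at least $n+D$ further qubits, every catalytic $(\varepsilon,\delta)$-protocol needs $\Delta T_{\rm sum}\ge4\sqrt D$ in the worst case over $H$.*

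At fixed precision, both bounds are the square root of a fat-shattering dimension, up to logarithmic factors and a constant change of scale.

#### 3. Fermionic RDMs and full reconstruction

**Corollary 5.** *Fix $q\ge1$. Let $n\ge4q$ be even, $1/(80\sqrt n)\le\varepsilon\le1/160$ and $0<\delta\le1/6$. Suppose $\mathrm{polylog}(n/\delta)/\varepsilon^2\le P\le c\,n/(\delta\varepsilon^4)$ for a small universal $c$. Catalytic estimation of the $q$-RDM of $n$ modes at half filling, to entrywise error $\varepsilon$, has worst-case cost $T_{\rm sum}=\widetilde\Theta(\sqrt n/(\Delta\varepsilon^2))$.*

The order $q$ enters only the hidden factors.

**Corollary 6.** *Let $d\ge2$ and $\varepsilon_{\rm tr}\le1/400$. Suppose a protocol reconstructs every $d$-dimensional unique ground state with gap $\Delta$ to trace distance $\varepsilon_{\rm tr}$, with probability at least $5/6$. If it consumes $k$ copies with return error $\delta\le1/6$, then*

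$$\sqrt{kd}+\sqrt{P\delta}+\Delta T_{\rm sum}\ge\frac{d-1}{72\,\varepsilon_{\rm tr}} .$$

Hence the summed time $d/(\Delta\varepsilon_{\rm tr})$, achieved up to logarithms in Ref. [1], is necessary for catalytic tomography whenever $P\delta\ll d^2/\varepsilon_{\rm tr}^2$.

## III. Outlook

Three parameter ranges are not settled by these results.

The first is $P\le P_0$ with $M\gg D_*$, when every estimate must be accurate. Theorem 2(a) cannot extend all the way to one copy. The $2^n$ Pauli-$Z$ strings identify a hidden-subspace state, and copying such a state takes exponentially many reflections [11], even if they are applied continuously [12].

The second is $P>\sqrt{D_*}/\varepsilon$. There Theorem 3 determines the summed time, but our elapsed-time upper bound stays at $\widetilde O(1/\Delta)$. The third is high precision for an individual observable set, where the bounds of Corollary 4 differ by a factor $1/\varepsilon$.

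Our hard Hamiltonians are nonlocal projectors, so a promise of locality may lower the cost. Our protocol uses a general collective measurement and a search over $\mathcal C$. Finding observable sets for which both steps are efficient would be valuable.

## IV. Methods

### A. Access model

After measurements are deferred, a protocol alternates $H$-independent unitaries with finitely many segments

$$\exp\Big(-it_\ell\sum_{a=1}^PC_{\ell,a}\otimes H^{(a)}\Big).$$

Each $C_{\ell,a}$ is $0$, $\pm1$, or $\pm|1\rangle\langle1|$ on its own control qubit. We set

$$T=\sum_\ell|t_\ell|,\qquad T_{\rm sum}=\sum_\ell|t_\ell|\,\#\{a:C_{\ell,a}\ne0\}.$$

Ancillas are unrestricted. The output takes finitely many values and is read from a register other than the returned ones. An upper bound on $\|H\|$ is known, but it does not affect the time.

Reference [1] asks for trace distance $\delta$ conditioned on the measurement record, except on records of total probability $\delta$. That condition implies return error $2\delta$ in our sense. By Markov's inequality, it follows from return error $\delta^3$.

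### B. Key ideas behind the lower bound

The copies of $|\psi_\theta\rangle$ are holomorphic in $\theta$ up to normalization. We therefore track only derivatives with respect to $\bar\theta$, to which the copies contribute nothing. Evolution generates these derivatives at a total rate of at most $\Delta$ per register, shared among all $D$ directions.

Once the returned copies are projected out, the normalization factors cancel. For the remaining vector, integration by parts shows that the $\bar\theta$-derivatives control the full gradient. An accurate estimator needs a large gradient, by a version of the van Trees argument [13].

The closest earlier result is by Hao, Li, Liu and Zhan [7]. They showed that $o(d)$ copies do not asymptotically speed up the cloning of a Haar-random state with a reflection oracle. Their compressed-oracle progress measure also vanishes on the initial copies. Theorem 1 concerns classical estimates, and it applies to holomorphic families with far fewer parameters than the dimension.

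### C. Key ideas behind the protocol

Suppose we want to read only those observables whose values lie in specified windows, and few of them do. We run shadow tomography coherently on a block of *reference copies* to produce a short candidate list. The other, *working* copies imprint the candidates' values on probes. Values found in their windows are recorded, and the imprint is reversed.

An unnecessary candidate leaves almost no trace. The final probe state is thus nearly independent of the list, so the shadow measurement can be undone and the reference copies recovered.

Logarithmically many such readouts suffice. The outer loop adapts the boosting-for-queries method of Dwork, Rothblum and Vadhan [8]. The rate $\sqrt n/\varepsilon^2$ is also the classical rate for private query release on $n$-bit records [9].

Aaronson and Rothblum [10] connected privacy to gentle measurement. Their gentle shadow tomography needs no dynamics, but its copy count is polynomial in $n$ and in the inverse disturbance. Recent online protocols limit the damage per copy without returning the whole stock [14]. Our threshold $P_0$ is independent of $n$ and logarithmic in $1/\delta$.

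The imprinting step follows the parallel phase kickback of Ref. [1]. That construction can lose a factor $\sqrt n$, which matters here. We remove it by spectral clipping, an operator version of the truncation used in multivariate mean estimation [15].

---

# Supplementary Materials

## S1. Notation and preliminaries

We write $\partial_j=\frac12(\partial_{x_j}-i\partial_{y_j})$ and $\bar\partial_j=\frac12(\partial_{x_j}+i\partial_{y_j})$. The function $\mathrm{clip}_\sigma(t)=\max\{-\sigma,\min\{t,\sigma\}\}$ acts on Hermitian operators through their spectra. The distance to the empty set is infinite.

We use three known results.

**Fact S1 (Filtered phase kickback [1,3,16]).** *Let $\{A_c\}$ be a finite family of known Hermitian operators with $\|A_c\|\le\tau$, and let $0<\xi<1/2$. There is a circuit $\sum_c|c\rangle\langle c|\otimes V_c$ such that, for every $c$,*

$$\big\|V_c|\psi\rangle|0\rangle-e^{i\langle\psi|A_c|\psi\rangle}|\psi\rangle|0\rangle\big\|\le\xi .$$

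*It evolves one register for time $\Delta^{-1}(1+\tau)\,\mathrm{polylog}((2+\tau)/\xi)$.*

Specifically, Lemmas V.1 and A.1 of Ref. [3] use time $O(\Delta^{-1}\log(1/\epsilon'))$ to turn a block encoding of $A_c/\tau$ into an $\epsilon'$-precise block encoding of a Hermitian contraction. This contraction has eigenvector $|\psi\rangle$ with eigenvalue $\langle\psi|A_c|\psi\rangle/\tau$. Hamiltonian simulation [16] exponentiates it with $O(\tau+\log(1/\epsilon'))$ calls. Taking $\epsilon'=\Theta(\xi^2/(1+\tau))$ gives Fact S1, as in the supplement of Ref. [1].

**Fact S2 (Shadow tomography [6, Theorem 1.1]; also [5]).** *A measurement on $O(\eta^{-2}\log M\log(M/\xi))$ copies of any state estimates $M$ bounded observables to error $\eta$, except with probability $\xi$.*

**Fact S3 (Covering numbers [17, Theorem 12.8]).** *Let $0<\gamma\le1$. A subset of $[-1,1]^M$ with fat-shattering dimension $f$ at scale $\gamma/4$ has a $\gamma$-cover in maximum norm of logarithmic size $O((1+f)\log^2(M/\gamma))$.*

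## S2. Lower bounds on Hamiltonian time

### A. Hard families

Take a bipartite graph on fermionic modes, with $D$ edges and maximum degree at most $L$. Label the modes on one side by $i$ and those on the other by $a$. Let $Z_{ai}=\theta_j$ if $j=(a,i)$ is an edge, and $Z_{ai}=0$ otherwise. Define

$$u_\theta=\prod_i\Big(c_i^\dagger+\sum_aZ_{ai}c_a^\dagger\Big)|\mathrm{vac}\rangle,\qquad
O_{(a,i)}=c_i^\dagger c_a+c_a^\dagger c_i .$$

**Lemma S4.** *These Slater determinants form a $\big(D,\,1/(4\sqrt L),\,1\big)$-family.*

*Proof.* Put $X=(1+Z^\dagger Z)^{-1}$, $Y=(1+ZZ^\dagger)^{-1}$ and $F=ZX$. We have $\|u_\theta\|^2=\det(1+Z^\dagger Z)$ and $\langle v_j|v_l\rangle=\bar\partial_j\partial_l\ln\|u_\theta\|^2$. For a matrix $V$ supported on the edges, differentiation gives

$$\Big\|\sum_jV_jv_j\Big\|^2=\operatorname{tr}(XV^\dagger YV)\le\sum_j|V_j|^2 .$$

This is condition 1.

The one-body density matrix is the projector onto the column space of $\binom1Z$. Hence $\mu_{(a,i)}=2\operatorname{Re}F_{ai}$. The real derivative of $F$ in the direction $E=|a\rangle\langle i|$ is $YEX-FE^\dagger F$, so

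$$\frac{\partial\mu_{(a,i)}}{\partial x_{(a,i)}}=2\big(Y_{aa}X_{ii}-\operatorname{Re}(F_{ai}^2)\big).$$

On the box, each row and column of $Z$ has squared norm at most $2R^2L=1/8$. Since $X\succeq1-Z^\dagger Z$ and $Y\succeq1-ZZ^\dagger$, we get $X_{ii},Y_{aa}\ge7/8$. Also $|F_{ai}|^2\le1/8$. The derivative is at least $2(49/64-1/8)>1$, which is condition 2. ∎

Now suppose the graph consists of $m$ disjoint stars, each with a centre $i$ and $L$ leaves. Each star then holds exactly one fermion, and the observables preserve this property. The family therefore lives in $(\mathbb C^{L+1})^{\otimes m}$, with $O_{(a,i)}=|a\rangle\langle0|+|0\rangle\langle a|$ on factor $i$. For $L=1$ these observables are the Pauli operators $\sigma^x_i$.

### B. Proof of Theorem 1

Write $\Lambda$ for the left side of Eq. (2). We suppress the subscript $\theta$.

**Step 1: antiholomorphic derivatives.** Let $a_j=\bar\partial_j\ln\|u\|$, and let $\bar\psi$ be the entrywise conjugate of $\psi$. Since $\bar\partial_ju=0$,

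$$
\begin{aligned}
\bar\partial_j|\psi\rangle&=-a_j|\psi\rangle,&
\bar\partial_j\langle\psi|&=\langle v_j|+a_j\langle\psi|,\\
\bar\partial_j\bar\psi&=\bar v_j+a_j\bar\psi,&
\bar\partial_jH&=-\Delta|\psi\rangle\langle v_j| .
\end{aligned}\tag{S1}
$$

Let $U$ be the unitary of the protocol. Put $\Psi_0=|\psi\rangle^{\otimes P}|0\rangle$ and $\Psi=U\Psi_0$. With the bra acting on the returned registers, define

$$\Phi=\big(\langle\psi|^{\otimes(P-k)}\Psi\big)\otimes\bar\psi^{\otimes k}.$$

This vector is smooth in $\theta$ and has norm at most one. Let

$$w_j^{(m)}=\sum_{a=1}^m\psi^{\otimes(a-1)}\otimes v_j\otimes\psi^{\otimes(m-a)} .$$

When we differentiate $\Phi$, the terms containing $a_j$ have total coefficient $-P+(P-k)+k=0$. What remains is

$$
\begin{aligned}
\bar\partial_j\Phi={}&\big(\langle\psi|^{\otimes(P-k)}(\bar\partial_jU)\Psi_0\big)\otimes\bar\psi^{\otimes k}\\
&+\big(\langle w_j^{(P-k)}|\Psi\big)\otimes\bar\psi^{\otimes k}
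+\big(\langle\psi|^{\otimes(P-k)}\Psi\big)\otimes\overline{w_j^{(k)}} .
\end{aligned}\tag{S2}
$$

We bound each term in the norm $(\sum_j\|\cdot\|^2)^{1/2}$.

Condition 1 and Eq. (S1) give

$$\sum_j(\bar\partial_jH)^\dagger(\bar\partial_jH)=\Delta^2\sum_j|v_j\rangle\langle v_j|\preceq\Delta^2 .$$

By Duhamel's formula, $\bar\partial_jU$ is a sum over segments and active registers of time integrals. Each integrand is $-iC_{\ell,a}\otimes\bar\partial_jH^{(a)}$ between two unitaries that do not depend on $j$. Minkowski's inequality bounds the first term of Eq. (S2) by $\Delta T_{\rm sum}$.

The vectors $w_j^{(m)}$ are orthogonal to $\psi^{\otimes m}$, and their Gram matrix is $m$ times that of the $v_j$. Hence

$$\sum_j|w_j^{(m)}\rangle\langle w_j^{(m)}|\preceq m\,(1-\Pi^{\otimes m}).$$

The return condition then bounds the second term by $\sqrt{P\delta}$. The third is at most $\sqrt{kD}$, because $\|w_j^{(k)}\|^2\le k$. Altogether,

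$$\sum_j\|\bar\partial_j\Phi\|^2\le\Lambda^2\qquad\text{on }\Omega.\tag{S3}$$

**Step 2: real derivatives.** Define

$$\chi=\prod_j\frac1R\cos\frac{\pi x_j}{2R}\cos\frac{\pi y_j}{2R},\qquad\Xi=\chi\Phi .$$

With all integrals taken over $\Omega$, we have $\int\chi^2=1$ and $\int|\bar\partial_j\chi|^2=\pi^2/(8R^2)$. For each $j$, writing $x=x_j$ and $y=y_j$,

$$4\|\bar\partial_j\Xi\|^2=\|\partial_x\Xi\|^2+\|\partial_y\Xi\|^2
+i\,\partial_x\langle\Xi,\partial_y\Xi\rangle-i\,\partial_y\langle\Xi,\partial_x\Xi\rangle .$$

The last two terms integrate to zero, since $\Xi$ vanishes on the boundary. With Eq. (S3), this yields

$$\Big(\sum_j\int\|\partial_{x_j}\Xi\|^2\Big)^{1/2}\le2\Big(\Lambda+\frac{\pi\sqrt D}{\sqrt8\,R}\Big).\tag{S4}$$

**Step 3: accuracy.** Let $E_z$ project onto the output value $z$, and put $Q_z=\|E_z\Xi\|^2$. Let $p_j(\theta)$ be the probability that estimate $j$ is accurate and the returned registers pass the test $\Pi^{\otimes(P-k)}$. Then

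$$\sum_{z:\,|z_j-\mu_j|\le\varepsilon}Q_z=\chi^2p_j,\qquad\frac1D\sum_jp_j\ge\frac23-\frac16=\frac12 .$$

Integrate by parts in $x_j$ against the Lipschitz function $\mathrm{clip}_\varepsilon(\mu_j-z_j)$. Condition 2 and Cauchy–Schwarz give

$$
\begin{aligned}
\kappa\int\chi^2p_j
&\le-\sum_z\int\mathrm{clip}_\varepsilon(\mu_j-z_j)\,\partial_{x_j}Q_z\\
&\le2\varepsilon\int\|\Xi\|\,\|\partial_{x_j}\Xi\|
\le2\varepsilon\Big(\int\|\partial_{x_j}\Xi\|^2\Big)^{1/2}.
\end{aligned}
$$

Summing over $j$ and using Eq. (S4),

$$\frac{\kappa D}2\le4\varepsilon\sqrt D\Big(\Lambda+\frac{\pi\sqrt D}{\sqrt8\,R}\Big).$$

Since $\kappa R\ge20\varepsilon$, we have $\pi/(\sqrt8R)\le\kappa/(16\varepsilon)$. Equation (2) follows. ∎

### C. Applications

**Lower bound in Theorem 3.** Use $m$ stars with $L$ leaves each, where

$$L=\big\lfloor\min\{M,\,2^n-1,\,(80\varepsilon)^{-2}\}\big\rfloor,\quad
\nu=\lceil\log_2(L+1)\rceil,\quad
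m=\min\{\lfloor M/L\rfloor,\lfloor n/\nu\rfloor\}.$$

Then $L,m\ge1$, the family fits in $n$ qubits, and $\kappa R\ge20\varepsilon$. It has $D=mL\le M$ observables. Checking the three possible values of $L$ gives

$$D\ge\tfrac12\min\{M,\,nL/\nu\}=\Omega\big(D_*/\log(1/\varepsilon)\big).$$

Repeat the observables cyclically to obtain $M$ of them. For small enough $c$, the hypotheses imply $k\le(64\varepsilon)^{-2}$ and $P\delta\le D(64\varepsilon)^{-2}$. Theorem 1 then gives

$$P\Delta T\ge\Delta T_{\rm sum}\ge\frac{\sqrt D}{32\,\varepsilon}.$$

If a fraction $\beta\le1/10$ of the estimates may be inaccurate, report a uniformly chosen repetition of each observable. Each occurs at least $M/(2D)$ times. The average accuracy is at least $(1-\delta)(1-2\beta)\ge2/3$, so the same bound holds. ∎

**Lower bound in Corollary 4.** Put $\gamma=80\varepsilon$ and take a shattered set of size $D$. Consider the convex hull of the vectors $(\operatorname{tr}\rho_bO_j-z_j)_j$. Its support function in any direction $t$ is at least $\gamma\|t\|_1$, so it contains $[-\gamma,\gamma]^D$. After passing to mixtures, we may assume $\operatorname{tr}\rho_bO_j=z_j+\gamma b_j$ exactly.

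Let $J$ map the $D$-qubit $\sigma^x$-eigenstate with eigenvalues $b$ to $|b\rangle|\rho_b\rangle$, where $|\rho_b\rangle$ purifies $\rho_b$. This is an isometry, and $J^\dagger O_jJ=z_j+\gamma\sigma_j^x$. Applying $J$ to the star family with $L=1$ gives a $(D,1/4,\gamma)$-family. Theorem 1 yields $\sqrt{P\delta}+\Delta T_{\rm sum}\ge5\sqrt D$. ∎

**Lower bound in Corollary 5.** Keep $q-1$ modes occupied and $q-1$ modes empty. On the others, take an $L$-regular bipartite graph with $n/2-q+1\ge n/4$ vertices on each side and $L=\lfloor(160\varepsilon)^{-2}\rfloor$. The range of $\varepsilon$ ensures $1\le L\le n/4$, and $D=\Omega(n/\varepsilon^2)$.

Adjoining the frozen occupied modes shows that each $\langle c_i^\dagger c_a\rangle$ is a $q$-RDM entry, up to a known sign. The protocol therefore estimates each $\mu_{(a,i)}$ to error $2\varepsilon$. Theorem 1 gives $\sqrt{P\delta}+\Delta T_{\rm sum}=\Omega(\sqrt n/\varepsilon^2)$. ∎

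**Proof of Corollary 6.** Use one star with $L=d-1$ leaves, and set $\widehat\mu_a=\operatorname{tr}\widehat\rho\,O_a$ for the reconstructed state $\widehat\rho$. On success,

$$\sum_a(\widehat\mu_a-\mu_a)^2\le4\|\widehat\rho-\Pi\|^2\le4\varepsilon_{\rm tr}^2 .$$

At most one fifth of the errors then exceed $\varepsilon=\varepsilon_{\rm tr}\sqrt{20/L}$. The average accuracy is at least $\frac56\cdot\frac45=\frac23$, and $\kappa R\ge20\varepsilon$. Theorem 1 applies, and its right side is $L/(16\sqrt{20}\,\varepsilon_{\rm tr})\ge L/(72\varepsilon_{\rm tr})$. ∎

## S3. Windowed readout framework

In this section $\widetilde O$ also hides logarithms of the parameters of each lemma.

### A. Single probe

A probe has basis $|b\rangle$, for $-N\le b\le N$, and operator $B=\sum_bb|b\rangle\langle b|$. Its Fourier basis is

$$|y\rangle=(2N+1)^{-1/2}\sum_be^{iyb}|b\rangle,\qquad y=\frac{2\pi l}{2N+1},\quad|l|\le N .$$

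**Lemma S5.** *For $\eta,\xi\in(0,1/2)$ there is a probe state $|g\rangle$ with $N=O(\eta^{-1}\log(1/(\eta\xi)))$ whose amplitudes are real and even in $b$. For every $\mu\in[-1,1]$, the Fourier amplitudes of $e^{i\mu B}|g\rangle$ are real, and the component with $|y-\mu|>\eta$ has norm at most $\xi$.*

*Proof.* Let $h$ be the least odd integer with $h\ge2\pi/\eta$. Let $g$ be the distribution of a sum of $r$ independent uniform integers in $[-\frac{h-1}2,\frac{h-1}2]$. Put $N=r(h-1)/2$ and $|g\rangle=\sum_bg(b)|b\rangle/\|g\|_2$. With $t=\mu-y$,

$$\langle y|e^{i\mu B}|g\rangle=\frac1{\sqrt{2N+1}\,\|g\|_2}\left(\frac{\sin(ht/2)}{h\sin(t/2)}\right)^r .$$

This is real, and the prefactor is at most one. For $\eta<|t|\le\pi+1$ we have $|\sin(t/2)|\ge\eta/\pi$. The tail therefore has norm at most $\sqrt{2N+1}\,2^{-r}$. Choose $r=O(\log(1/(\eta\xi)))$. ∎

### B. Dimension-free joint phase shifter

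Take one probe for each observable. For $S\subseteq[M]$, put $W_S=\prod_{j\in S}e^{i\mu_jB_j}$.

**Lemma S6.** *For $p,s\ge1$ there are circuits $\widetilde W^\pm$, controlled by a register holding $S$, that evolve $p$ copies for elapsed time $\widetilde O(\Delta^{-1}(1+N\sqrt s/p))$ and have the following property. Let $|S|\le s$. Let $\phi$ be a state of the probes and any spectator registers in which the values $b_j$, $j\in S$, are independent and symmetric about zero. Then $\widetilde W_S^\pm$ maps $\phi\otimes|\psi\rangle^{\otimes p}|0\rangle$ to within $\xi$ of $(W_S^{\pm1}\phi)\otimes|\psi\rangle^{\otimes p}|0\rangle$.*

*Proof.* Let $A=\sum_{j\in S}b_jO_j$. In the expansion of $\mathbb E\langle\psi|A^{2r}|\psi\rangle$, a term survives only if each index occurs an even number of times. There are at most $(2r-1)!!\,s^r\le(rs)^r$ such terms. Each has modulus at most $N^{2r}$, whether or not the observables commute.

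Put $\sigma=2N\sqrt{rs}$ and $A'=\mathrm{clip}_\sigma(A)$. Since $(A-A')^2\preceq A^{2r}/\sigma^{2r-2}$,

$$\mathbb E\,|\langle\psi|A-A'|\psi\rangle|^2\le\sigma^24^{-r}\le\xi^2/4$$

for a suitable $r=O(\log(Ns/\xi))$.

Copy the basis label $c=(S,b)$ to $p$ control registers. Apply Fact S1 to the $p$ copies in parallel, with $A_c=\pm A'/p$ and error $\xi/(2p)$, and erase the copied labels. For each $b$, this applies the phase $e^{\pm i\langle\psi|A'|\psi\rangle}$ to within $\xi/2$. Components with different $b$ are orthogonal, so replacing $A'$ by $A$ adds an error of at most $\xi/2$. ∎

### C. Reading the values that lie in given windows

Let $I_1,\dots,I_M\subseteq\mathbb R$ be known closed sets. Call an output $(J,(y_j)_{j\in J})$ *correct* if $J$ contains every $j$ with $\mu_j\in I_j$, and $|y_j-\mu_j|\le\eta$ for all $j\in J$.

**Lemma S7 (Windowed readout).** *Let $\eta,\zeta\in(0,1/2)$. Suppose at most $s$ indices satisfy $\operatorname{dist}(\mu_j,I_j)\le4\eta$. There is a protocol that uses $O(\eta^{-2}\log M\log(M/\zeta))$ reference copies, which are never evolved, and $p\ge1$ working copies. Its elapsed time is*

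$$\widetilde O\!\left[\frac1\Delta\left(1+\frac{\sqrt s}{p\eta}\right)\right].$$

*The joint state of its output and all the copies is within trace distance $\zeta$ of a distribution over correct outputs, tensored with the unchanged copies. If at most $s$ windows are nonempty, no reference copies are needed.*

*Proof.* Set $\xi=\zeta/(7M)$. Prepare each probe in the state $|g\rangle$ of Lemma S5, and give it a record register in a blank state $|\bot\rangle$. Let $\mathrm{Rec}_j$ be a unitary controlled on the Fourier value $y$ of probe $j$. It writes $y$ into the record if $\operatorname{dist}(y,I_j)\le\eta$, and otherwise does nothing.

Consider the measurement of Fact S2 on the reference copies, with error $\eta$ and failure probability $\xi^2$. Coarse-grain its outcome to

$$S=\{j:\operatorname{dist}(\widehat\mu_j,I_j)\le3\eta\},$$

and let $U_{\rm sh}$ be a unitary dilation that writes $S$ into a register. The protocol has five steps:

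1. Apply $U_{\rm sh}$.
2. Apply $\widetilde W^+$.
3. Controlled on $S$, apply $\mathrm{Rec}_j$ for every $j\in S$.
4. Apply $\widetilde W^-$.
5. Apply $U_{\rm sh}^\dagger$, measure the records, and output those that are not blank.

Call $S$ *good* if

$$\{j:\operatorname{dist}(\mu_j,I_j)\le2\eta\}\subseteq S\subseteq\{j:\operatorname{dist}(\mu_j,I_j)\le4\eta\}.$$

A good set has size at most $s$. After step 1, the component on sets that are not good has norm at most $\xi$.

Fix a good $S$. Lemma S6 applies in step 2 because $|g\rangle$ is even. After ideal steps 2 and 3, the state is a product over $j$. For $j\in S$, its factor has the form $\sum_yf(y)|y\rangle|\mathrm{rec}(y)\rangle$ with $f$ real. The components of this factor at $b$ and $-b$ are complex conjugates, so $b_j$ is again symmetric. Lemma S6 therefore also applies in step 4.

Define

$$|\omega_j\rangle=e^{-i\mu_jB_j}\,\mathrm{Rec}_j\,e^{i\mu_jB_j}|g\rangle|\bot\rangle .$$

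Up to error $2\xi$, steps 2–4 leave the working copies unchanged and produce

$$\bigotimes_{j\in S}|\omega_j\rangle\otimes\bigotimes_{j\notin S}|g\rangle|\bot\rangle .\tag{S5}$$

If $j\notin S$, then $\operatorname{dist}(\mu_j,I_j)>2\eta$. In that case $\mathrm{Rec}_j$ acts only on Fourier values with $|y-\mu_j|>\eta$, so $\||\omega_j\rangle-|g\rangle|\bot\rangle\|\le2\xi$. Thus the state (S5) is within $2M\xi$ of

$$|\omega\rangle=\bigotimes_{j=1}^M|\omega_j\rangle,$$

which does not depend on $S$.

Components with different $S$ are orthogonal, and those that are not good add an error of at most $2\xi$. The state after step 4 is therefore within $(2M+4)\xi$ of a product of three factors: the output of $U_{\rm sh}$, the vector $|\omega\rangle$, and the unchanged working copies. On this product, $U_{\rm sh}^\dagger$ restores the reference copies exactly.

By Lemma S5, measuring the records of $|\omega\rangle$ gives a correct output except with probability $M\xi^2$. The total error is at most $(2M+4)\xi+M\xi^2\le\zeta$.

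If at most $s$ windows are nonempty, take the fixed set $S=\{j:I_j\ne\emptyset\}$ and omit $U_{\rm sh}$. ∎

## S4. Catalytic readout protocols

### A. Proof of Theorem 2(a)

Set

$$\Upsilon=\lfloor4\ln M\rfloor+1,\quad
\eta=\frac\varepsilon{8\Upsilon},\quad
\zeta=\frac\delta{3\Upsilon},\quad
\lambda=8\big(K+\ln\tfrac1\zeta\big),\quad
s=\min\{M,\lceil6\lambda\rceil\}.$$

Define the loss $\ell(t)=\min\{1,\max\{0,2|t|/\varepsilon-1\}\}$. It is $2/\varepsilon$-Lipschitz, vanishes for $|t|\le\varepsilon/2$, and equals one for $|t|\ge\varepsilon$.

**Protocol.** Round $r=1,\dots,\Upsilon$ produces a hypothesis $z^{(r)}\in\mathcal C$. From the earlier hypotheses, define

$$w_j^{(r)}(x)=\exp\sum_{t<r}\ell\big(x-z_j^{(t)}\big),\qquad\mathcal B_r=Me^{(r-1)/4}.$$

The round has three steps:

1. Draw independent uniform $\alpha_j\in[0,1]$, and set $I_j=\{x:\lambda w_j^{(r)}(x)\ge\alpha_j\mathcal B_r\}$.
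2. Run Lemma S7 with these windows to obtain $(J,y)$.
3. Choose $z^{(r)}\in\mathcal C$ with $|z_j^{(r)}-y_j|\le\varepsilon/4+\eta$ for all $j\in J$. If there is none, choose arbitrarily.

The output is the coordinatewise median of the hypotheses. The windows are known to the protocol, although the weights $w_j^{(r)}(\mu_j)$ are not.

**One round.** We maintain the invariant

$$\sum_jw_j^{(r)}(\mu_j)\le\mathcal B_r .\tag{S6}$$

It holds for $r=1$. Assume it for $r$, and write $w_j=w_j^{(r)}(\mu_j)$.

We first check the promise of Lemma S7. The function $\ln w_j^{(r)}$ is $2\Upsilon/\varepsilon$-Lipschitz, so it changes by at most one over a distance $4\eta$. Hence $\operatorname{dist}(\mu_j,I_j)\le4\eta$ implies $\alpha_j\le e\lambda w_j/\mathcal B_r$. The number of indices satisfying this last condition is a sum of independent indicators with mean at most $e\lambda$. It exceeds $6\lambda$ with probability at most $\exp((e-1)e\lambda-6\lambda)\le e^{-\lambda}\le\zeta$.

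Next, call $z\in\mathcal C$ *poor* if the indices with $|z_j-\mu_j|>\varepsilon/2$ have total weight at least $\mathcal B_r/8$. The events $\mu_j\in I_j$ are independent, with probabilities $\min\{1,\lambda w_j/\mathcal B_r\}$. For a fixed poor $z$, the probability that none of its inaccurate indices has $\mu_j\in I_j$ is at most $e^{-\lambda/8}$. By a union bound, every poor $z$ has such an index, except with probability $e^{K-\lambda/8}=\zeta$.

Suppose neither exceptional event occurs and the readout is correct. The element of $\mathcal C$ within $\varepsilon/4$ of $\mu$ is admissible in step 3. Any admissible vector is within $\varepsilon/4+2\eta\le\varepsilon/2$ of $\mu$ on $J$, so it is not poor. Only its inaccurate indices gain weight, each by a factor of at most $e$. Therefore

$$\sum_jw_j^{(r+1)}(\mu_j)\le\Big(1+\frac{e-1}8\Big)\mathcal B_r\le\mathcal B_{r+1}.$$

**Accuracy and return.** Apply this argument inductively, using contractivity of the trace distance. After $r$ rounds, the state is within $3r\zeta$ of a distribution over histories that satisfy (S6) at index $r+1$, tensored with the unchanged copies. After the last round this distance is at most $\delta$.

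On each such history, $w_j^{(\Upsilon+1)}(\mu_j)\le Me^{\Upsilon/4}$ for every $j$. The number of rounds with $|z_j^{(r)}-\mu_j|\ge\varepsilon$ is thus at most $\ln M+\Upsilon/4<\Upsilon/2$. Every median is accurate.

**Resources.** Lemma S7 needs at most $P_0$ reference copies, which are reused in every round. Take $p=\min\{P-P_0,\lceil\sqrt s/\varepsilon\rceil\}$ working copies. Then $T=\widetilde O(\Delta^{-1}(1+\sqrt s/(p\varepsilon)))$ and $T_{\rm sum}\le pT$. Since $s=\widetilde O(K)$, Eq. (3) follows. ∎

### B. Proof of Theorem 2(b)

Run a single round with all weights equal to one, $\eta=\varepsilon/8$, $\zeta=\delta/3$ and $\lambda=(K+\ln(1/\zeta))/\beta$. Each window is now either $\mathbb R$ or empty. Except with probability $\zeta$, at most $s=\min\{M,\lceil6\lambda\rceil\}$ of them are nonempty, so Lemma S7 needs no reference copies.

A vector of $\mathcal C$ that errs by more than $\varepsilon/2$ on at least $\beta M$ indices has none of those indices sampled with probability at most $e^{-\beta\lambda}$. By a union bound, a correct readout excludes all such vectors, except with probability $\zeta$. Output the vector chosen in step 3, using $p=\min\{P,\lceil\sqrt s/\varepsilon\rceil\}$ working copies. ∎

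### C. Upper bounds in Theorem 3 and Corollaries 4 and 5

Apply Fact S3 to the expectation vectors of all density matrices on the $n$ qubits where the observables act. It gives an $\varepsilon/4$-cover with $K=\widetilde O(1+\mathrm{fat}(\varepsilon/16))$. Theorem 2(a) then proves Corollary 4.

It is known that $\mathrm{fat}(\gamma)=O(n/\gamma^2)$ [18]. Indeed, if $D$ observables are shattered, averaging over $b$ and applying the matrix Rademacher bound [19, Theorem 4.6.1] gives

$$\gamma D\le\mathbb E_b\,\lambda_{\max}\Big(\sum_jb_jO_j\Big)\le\sqrt{2Dn\ln2}.$$

Hence we may take $K=\widetilde O(n/\varepsilon^2)$. Applying this to the real and imaginary parts of the $O(n^{2q})$ RDM entries, each with error $\varepsilon/2$, proves Corollary 5.

If the whole system has $n$ qubits, an $\varepsilon/8$-net of unit vectors also gives a cover, with $K\le2^{n+1}\ln(1+16/\varepsilon)$. A grid in $[-1,1]^M$ gives $K=\widetilde O(M)$. Thus $K=\widetilde O(D_*)$, and Theorem 2 gives the upper bounds of Theorem 3, including the version with a fraction $\beta$ of inaccurate estimates.

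Finally, when $D_*=M$, apply Lemma S7 directly with $\eta=\varepsilon$, $\zeta=\delta$, $s=M$, all windows equal to $\mathbb R$, and $p=\min\{P,\lceil\sqrt M/\varepsilon\rceil\}$. This needs no reference copies and works for every $P\ge1$. ∎
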